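\documentclass{article}
\usepackage[a4paper, left=2cm, right=2cm]{geometry}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand\intsimple[1]{\left\llbracket #1 \right\rrbracket}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ac}{\hat{A}}
\newcommand{\Bc}{\hat{B}}
\newcommand{\qed}{\hfill$\square$}

\title{Global Feasibility and Sharp Time Bounds for Input-Constrained\\ Linear Systems with Time-Varying Multiplicative Uncertainties}
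\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper considers discrete-time linear systems with bounded inputs and no state constraints, whose matrices vary arbitrarily in a compact set. It determines when state feedback can steer every initial state to a neighborhood of the origin, and how long this can take. The task is possible if and only if the system is robustly stabilizable with unbounded inputs and the joint spectral radius of its state matrices is at most one. In dimension $n$, the worst-case minimum time from distance $R$ is then $O(R^{2^{n-1}})$. This exponent is attained under arbitrarily small interval uncertainty, whereas a known system needs time $O(R)$. For interval matrices of small radius, feasibility is decided by a graph, which also gives the exact exponent when the nominal state matrix is marginally stable. When only the input matrix is uncertain, within a convex set, feasibility is equivalent to a Hautus-type test. In that case the minimum time has a leading-order term on the center subspace, which is identified explicitly under a semisimplicity or a convexity condition. The results are applied to an orbital rendezvous with thrust misalignment.
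\end{abstract}

\section{Introduction}

Reaching the origin in the least time with actuators of limited authority is one of the oldest problems of optimal control. For a known linear system, a classical theorem tells when a neighborhood of the origin can be reached from every initial state: the system must be stabilizable and must have no exponentially unstable mode \cite{SB,Sontag}. The same two conditions yield a globally stabilizing bounded feedback \cite{SSY,YSS}, and they underlie nested-saturation and low-gain designs \cite{Teel,Lin}. The null controllable region \cite{HMQ} and the long-time shape of the reachable sets \cite{Ovs,FO} are also well understood.

Much less is known when the system matrices are uncertain. Robust minimum-time laws can be generated by a backward set recursion \cite{Bla,MS,BMi}, but the recursion does not reveal whether its sets fill the state space, or how fast they grow. Global results exist for special structures, such as feedforward chains with uncertain gains of known sign \cite{MI}. Recently, Quartullo, Garulli and Leomanni \cite{QGL} proposed a time-optimal Model Predictive Control (MPC) scheme for interval uncertainty, based on a linear feedback and on error bounds computed offline. The scheme terminates within its initial horizon whenever its initial problem is feasible, and its region of attraction is assessed numerically. This raises two questions: from which states can \emph{any} controller succeed, and how much time does the uncertainty cost? Linear designs cannot settle them, since nonlinear feedback may tolerate strictly more uncertainty \cite{BMe}. We are not aware of a robust counterpart of the classical theorem.

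This paper provides such a counterpart, together with sharp time bounds. The setting is discrete time, with measured state, bounded inputs, no state constraints, and matrices that may change arbitrarily within a compact set. The contributions are the following.
\begin{itemize}
\item The problem is feasible from every state if and only if the system is robustly stabilizable without input bounds and its joint spectral radius is at most one. A continuous, bounded, static feedback then stabilizes it globally (Theorem~\ref{thm:main}).
\item Whenever this holds, the minimum time from distance $R$ is $O(R^{2^{n-1}})$, and an explicit controller with no prediction horizon achieves this bound (Theorem~\ref{thm:time}).
\item For interval matrices, a finite graph decides whether global feasibility survives any positive uncertainty radius. If it does, and the nominal state matrix is marginally stable, the graph gives the exact growth exponent for all small radii. The exponent is a power of two and can equal $2^{n-1}$ (Theorem~\ref{thm:graph}).
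\item If only the input matrix is uncertain, within a convex set of any size, global feasibility is equivalent to a Hautus-type test (Theorem~\ref{thm:hautus}). On the center subspace, the minimum time has a leading-order term. This term is identified when the unimodular eigenvalues are semisimple or an averaged Hamiltonian is convex (Theorem~\ref{thm:limit}).
\end{itemize}

The proofs borrow several known tools. Splitting the state into parts governed by different laws is the principle of interpolation in MPC \cite{BCLK}, and acting on a model consistent with the data is common in online control \cite{Ho}. The triangular form of a marginal matrix family is standard for switched systems \cite{Bar,Jun,CMS}. Theorem~\ref{thm:graph} uses a small-gain estimate in the style of \cite{KP}. Theorems~\ref{thm:hautus} and~\ref{thm:limit} combine the scaling used for known systems \cite{Ovs,FO} with Blackwell's steering rule \cite{Blw}, in the form of control with a guide \cite{KS}. See \cite{AB} for averaging in differential games.

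Section~\ref{sec:notation} collects the preliminaries and Section~\ref{sec:PF} states the problem. Section~\ref{sec:results} contains the controller and the main theorems, which are applied to a rendezvous model in Section~\ref{sec:example}. Section~\ref{sec:conclusions} concludes. All proofs are in the Appendix.

\section{Notation and preliminaries}\label{sec:notation}

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$. Absolute values and inequalities of vectors and matrices are entrywise. For $\Delta\geq0$, the \emph{interval matrix} $\hat M\oplus\intsimple{\Delta}$ is the set $\{M:\,|M-\hat M|\leq\Delta\}$. The letters $c,C$ denote positive constants, which may depend on the system and change from line to line. A matrix is \emph{marginally stable} if it has spectral radius one and bounded powers.

\subsection{Properties of matrix families}
Let $\cA$ be a compact set of real square matrices. Its \emph{joint spectral radius} is
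$$
\rho(\cA)=\lim_{k\to\infty}\max_{A_i\in\cA}\|A_k\cdots A_1\|^{1/k}=\inf_{k\geq1}\max_{A_i\in\cA}\|A_k\cdots A_1\|^{1/k}.
$$
The set is \emph{irreducible} if its members have no common invariant subspace other than the trivial ones. It is \emph{product bounded} if their finite products $\Pi$, including the identity, are uniformly bounded. In that case every member is nonexpansive in the norm $x\mapsto\sup_\Pi\|\Pi x\|$.

\begin{proposition}[\cite{Bar,Jun}]\label{prop:jsr}
The joint spectral radius of a block triangular family is the largest of those of its diagonal blocks. An irreducible family with $\rho(\cA)\leq1$ is product bounded.
\end{proposition}

Hence, if $\rho(\cA)\leq1$, there are coordinates $z=(z_1,\ldots,z_r)$ and norms $\|\cdot\|_i$ such that, for all $A\in\cA$,
\begin{equation}\label{eq:flag}
(Az)_i=A_{ii}z_i+\sum_{j<i}A_{ij}z_j,\qquad \|A_{ii}z_i\|_i\leq\|z_i\|_i .
\end{equation}
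The number $r$ is taken as small as possible, and it never exceeds the dimension. For a general family, $\cL$ denotes the largest common invariant subspace on which the joint spectral radius is at most one. It exists because the sum of two such subspaces is again one.

\section{Problem Formulation}\label{sec:PF}
Consider the system
\begin{equation}\label{eq:sys}
x(k+1)=A(k)x(k)+B(k)u(k),\qquad [A(k)\ \ B(k)]\in\cM,\qquad u(k)\in\cU,
\end{equation}
with $x(k)\in\RR^n$ and $u(k)\in\RR^m$. The set $\cM$ is nonempty and compact. It can be, for instance, an interval matrix, a matrix zonotope or a finite set. Let $\cA$ be the set of state matrices occurring in $\cM$. Any sequence in $\cM$ is called a \emph{realization}. The input set $\cU$ is a compact convex neighborhood of the origin, and the target $\cT\subset\RR^n$ is a bounded neighborhood of the origin.

A controller selects $u(k)$ as an arbitrary function of $x(0),\ldots,x(k)$. The \emph{minimum time} $T(x)$ is the least $N$ for which some controller guarantees, from $x(0)=x$ and for every realization, that $x(k)\in\cT$ for some $k\leq N$. If there is no such $N$, then $T(x)=\infty$. The problem is \emph{globally feasible} if $T(x)<\infty$ for all $x$. We also set
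$$
\bar T(R)=\sup_{\|x\|\leq R}T(x).
$$

\begin{definition}\label{def:stab}
System~\eqref{eq:sys} is \emph{robustly stabilizable} if there are a norm $\|\cdot\|_\Omega$, a number $\lambda\in(0,1)$ and a map $\kappa:\RR^n\to\RR^m$, with $\|\kappa(x)\|\leq C\|x\|$, such that
\begin{equation}\label{eq:contract}
\|Ax+B\kappa(x)\|_\Omega\leq\lambda\|x\|_\Omega\qquad\text{for all }x\in\RR^n,\ [A\ \ B]\in\cM.
\end{equation}
\end{definition}
This is the usual contractive-set notion \cite{BMi}, and it does not involve $\cU$. The norm is scaled so that $\kappa(x)\in\cU$ whenever $\|x\|_\Omega\leq1$.

\begin{remark}\label{rem:info}
One may assume that the controller knows the past matrices. Indeed, after measuring $x(k+1)$ it can select any $[\tilde A\ \ \tilde B]\in\cM$ with $x(k+1)=\tilde Ax(k)+\tilde Bu(k)$, and the selected realization generates the observed trajectory. Thus, for a given $x(0)$, controllers are equivalent to \emph{policies}, which map past matrices to inputs. Policies can be added and scaled, and their trajectories add and scale accordingly.
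\end{remark}

\begin{remark}
The matrices in \cite{QGL} are unknown but constant. The recursive feasibility proof given there uses only a bound on the model error at each step, so it also covers the time-varying model~\eqref{eq:sys}. All the sufficient conditions and upper bounds below hold a fortiori for constant matrices. The necessary conditions and lower bounds rely on time variation.
\end{remark}

\section{Robust Minimum-Time Control}\label{sec:results}

\subsection{Global feasibility and time bounds}
Tube MPC writes $x=z+e$ and propagates $z$ with a nominal model. The error $e$ is then excited by the model mismatch acting on $z$, which a bounded input cannot reject when $z$ is large. Algorithm~\ref{alg:control} propagates $z$ with a matrix that explains the last measurement, which removes this excitation. The whole input is spent on $e$. The contraction of $e$ makes room to move a small piece of $z$ into it at every step, in any desired direction.

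Suppose that the system is robustly stabilizable and $\rho(\cA)\leq1$, and use the coordinates~\eqref{eq:flag}. Fix $\gamma>0$ such that $\|w\|_\Omega\leq1-\lambda$ whenever $w$ is supported on a single block $i$ and $\|w_i\|_i\leq\gamma$.

\begin{algorithm}[h]
\caption{Control by state splitting}\label{alg:control}
\begin{algorithmic}[1]
\State $z\gets x(0)$
\For{$k=0,1,2,\ldots$}
\State Apply $u(k)=\kappa(x(k)-z)$ and measure $x(k+1)$
\State Select $[\tilde A\ \ \tilde B]\in\cM$ such that $x(k+1)=\tilde Ax(k)+\tilde Bu(k)$
\State $z\gets\tilde Az$
\If{$z\neq0$}
\State $i\gets$ the smallest index with $z_i\neq0$
\State $z_i\gets\max\{0,\,1-\gamma/\|z_i\|_i\}\,z_i$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{itemize}
\item[(a)] The minimum-time problem for system~\eqref{eq:sys} is globally feasible.
\item[(b)] There is a continuous feedback $\phi:\RR^n\to\cU$, smooth away from the origin, which makes the origin globally asymptotically stable, uniformly over all realizations.
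\item[(c)] The system is robustly stabilizable and $\rho(\cA)\leq1$.
\end{itemize}
Moreover, for every robustly stabilizable system there are $c,C>0$ such that $T(x)<\infty$ if $\operatorname{dist}(x,\cL)\leq c$, and $T(x)=\infty$ if $\operatorname{dist}(x,\cL)\geq C$.
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:main}.

In particular, global feasibility depends on neither $\cU$ nor $\cT$. When $\cM$ is a single point, Theorem~\ref{thm:main} reduces to the classical characterization.

\begin{theorem}\label{thm:time}
Let system~\eqref{eq:sys} be robustly stabilizable. For all large $R$,
$$
\begin{array}{ll}
\bar T(R)\leq C\log R & \text{if }\rho(\cA)<1,\\[2pt]
cR\leq\bar T(R)\leq CR^{2^{r-1}} & \text{if }\rho(\cA)=1,\\[2pt]
\bar T(R)=\infty & \text{if }\rho(\cA)>1,
\end{array}
$$
where $r\leq n$ is the number of blocks in~\eqref{eq:flag}. In the second case, Algorithm~\ref{alg:control} achieves the upper bound.
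\end{theorem}
\emph{Proof.} See Appendix~\ref{app:time}.

\subsection{Interval uncertainty}
The inequality $\rho(\cA)\leq1$ is undecidable for general finite families \cite{BT}. For interval matrices of small radius it reduces to a finite test. Let
\begin{equation}\label{eq:interval}
\cM=[\Ac\ \ \Bc]\oplus\intsimple{\eta\Delta_A\ \ \eta\Delta_B},\qquad\eta>0,
\end{equation}
and let $G(\zeta)=(\zeta I-\Ac)^{-1}$.

\begin{definition}\label{def:graph}
The \emph{uncertainty graph} has a node $\alpha=(i,j)$ for every entry with $\Delta_\alpha=(\Delta_A)_{ij}>0$. For such a node, $b_\alpha$ is the $i$th column and $c_\alpha$ the $j$th row of the identity. The graph also has a source, with $b=I$ and no incoming arcs, and a sink, with $c=I$ and no outgoing arcs. There is an arc $\alpha\to\beta$ if $c_\beta G(\zeta)b_\alpha$ is not identically zero, loops being allowed. The arc is \emph{critical} if this function has a pole on the unit circle. The supremum of the number of critical arcs, counted with repetition, on a walk from the source to the sink is denoted by $\ell$.
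\end{definition}
Every entry node is joined to both the source and the sink. Hence, $\ell<\infty$ exactly when no critical arc lies on a cycle.

\begin{theorem}\label{thm:graph}
Consider system~\eqref{eq:sys} with the uncertainty~\eqref{eq:interval}.
\begin{itemize}
\item[(i)] The problem is globally feasible for some $\eta>0$ if and only if $(\Ac,\Bc)$ is stabilizable, $\rho(\Ac)\leq1$ and $\ell<\infty$.
\item[(ii)] If these conditions hold and $\Ac$ is marginally stable, then for every sufficiently small $\eta>0$ there are $c,C>0$ such that, for all large $R$,
$$
cR^{2^{\ell-1}}\leq\bar T(R)\leq CR^{2^{\ell-1}}.
$$
\end{itemize}
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:graph}.

\begin{remark}
Take $\Ac=\Bc=I$ and $\Delta_B=0$, and let $\Delta_A$ have ones on the first subdiagonal and zeros elsewhere. Then $\ell=n$, so the exponent $2^{n-1}$ is attained for arbitrarily small $\eta$. While a coordinate of size $R$ is being removed, the uncertainty drives the next one to order $R^2$, and this repeats along the chain. Each constant member of the family, if known, needs only time $O(R)$, by Theorem~\ref{thm:hautus} below.
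\end{remark}

\subsection{Uncertain input matrix}
Now let $A$ be known and let $B(k)$ range over a compact \emph{convex} set $\cB$ of arbitrary size. Let $\cE$ be the span of the real and imaginary parts of the eigenvectors of $A^\top$ with unimodular eigenvalues.

\begin{theorem}\label{thm:hautus}
Let $\cM=\{A\}\times\cB$ with $\cB$ compact and convex. The following statements are equivalent.
\begin{itemize}
\item[(a)] The minimum-time problem is globally feasible.
\item[(b)] For every realization, known in advance, every state can be steered to $\cT$ with inputs in $\cU$.
\item[(c)] $\rho(A)\leq1$, and for every nonzero $p\in\cE$ there is $k\geq0$ such that
\begin{equation}\label{eq:hautus}
p^\top A^kB\neq0\qquad\text{for all }B\in\cB.
\end{equation}
\end{itemize}
If they hold, then $\bar T(R)=O(R)$.
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:hautus}.

\begin{remark}
It is not enough to test one eigenvalue at a time. Let $A=\operatorname{diag}(1,-1)$, and let $B$ have unit diagonal and off-diagonal entries in $[-1,1]$. Every constant pair $(A,B)$ is controllable, yet \eqref{eq:hautus} fails for $p=(1,1)^\top$.
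\end{remark}

To describe the leading term of $T$, suppose that $\rho(A)=1$. By the real Jordan form, coordinates can be chosen in which $\RR^n$ is the orthogonal sum of subspaces $V_0,\ldots,V_d$ with the following properties. The subspace $V_0$ and the \emph{center subspace} $V=V_1+\cdots+V_d$ are invariant under $A$, and $A$ is Schur on $V_0$. On $V$ one has $A=Qe^J$, where $Q$ is orthogonal, preserves each $V_j$ and commutes with $J$. Finally, $JV_j=V_{j+1}$ for $j\geq1$, with $V_{d+1}=\{0\}$. In these coordinates $\cE=V_1$, and $A^\top=Q^{-1}$ on $\cE$. Let $P_j$ and $P$ be the projections onto $V_j$ and $V$. Let $D_s$ be the dilation of $V$ that multiplies $V_j$ by $s^j$.

By the minimax theorem, the decrease of $p^\top x$ that the input can guarantee in one step is
\begin{equation}\label{eq:H}
H(p)=\max_{u\in\cU}\min_{B\in\cB}\,(-p^\top Bu)=\min_{B\in\cB}\max_{u\in\cU}\,(-p^\top Bu).
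\end{equation}
Define the averaged Hamiltonian and the associated input set by
\begin{equation}\label{eq:Hbar}
\bar H(p)=\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}H\big((A^\top)^kp\big),\quad p\in\cE,\qquad
\cW=\{w\in\cE:\ p^\top w\leq\bar H(p)\ \ \forall p\in\cE\}.
\end{equation}
For $x\in V$, let $\tau_+(x)$ be the minimum time to the origin of the known continuous-time system
\begin{equation}\label{eq:averaged}
\dot x=Jx-w,\qquad w\in\cW.
\end{equation}
Finally, for an interval $I$ and $p\in V$, set
$$
\Phi_I(p)=\int_I\bar H\big(P_1e^{-tJ^\top}p\big)\,dt,\qquad
\tau_-(x)=\inf\{t\geq0:\ p^\top x\leq\Phi_{[0,t]}(p)\ \ \forall p\in V\}.
$$

\begin{theorem}\label{thm:limit}
Let the equivalent conditions of Theorem~\ref{thm:hautus} hold, with $\rho(A)=1$. There is a continuous function $\tau$ on $V$, positive away from the origin, such that $\tau(D_sx)=s\tau(x)$, $\tau_-\leq\tau\leq\tau_+$, and
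$$
T(x)/\tau(x)\to1\qquad\text{as }\|x\|\to\infty,\ x\in V.
$$
If $\bar H$ is convex, then $\tau_-=\tau=\tau_+$. The same is true if $J=0$, and then
\begin{equation}\label{eq:wulff}
\tau(x)=\max_{p\in\cE\setminus\{0\}}\frac{p^\top x}{\bar H(p)}.
\end{equation}
Moreover, for $x\in V$, $0<t<\tau_-(x)$ and all large $s$, there is a realization under which no input sequence leads $D_sx$ to $\cT$ within $ts$ steps.
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:limit}.

Thus, in the two cases of equality, knowing the entire realization in advance would not improve the worst-case time to leading order.

\subsection{Computational aspects}
Algorithm~\ref{alg:control} involves no prediction horizon. Each step evaluates $\kappa$ and one norm, and selects one consistent model. For an interval matrix $\hat M\oplus\intsimple{\Delta}$, this selection is explicit. If $\xi$ stacks $x(k)$ and $u(k)$, one can take
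$$
\tilde M_{ij}=\hat M_{ij}+\frac{(x(k+1)-\hat M\xi)_i}{(\Delta|\xi|)_i}\,\Delta_{ij}\operatorname{sign}(\xi_j),
$$
with $0/0=0$. The norms and the map $\kappa$ are obtained offline, and no bound on that cost is claimed. Even verifying the control invariance of a given polytope is coNP-complete \cite{VH}.

The controllers constructed for Theorem~\ref{thm:limit} use the maximizing inputs in~\eqref{eq:H} until the state is bounded. For $\cB=\Bc\oplus\intsimple{\Delta_B}$ and $\cU=[-\bar u,\bar u]^m$, one has
$$
H(p)=\bar u\sum_{j=1}^m\max\big\{0,\ |\Bc^\top p|_j-(\Delta_B^\top|p|)_j\big\}.
$$
Each actuator is therefore used at full power when the sign of its effect on $p^\top x$ is certain, and is switched off otherwise.

\section{Example}\label{sec:example}
Consider the Hill--Clohessy--Wiltshire equations for the radial, transverse and normal relative position of a satellite,
$$
\ddot x_1=3\omega^2x_1+2\omega\dot x_2,\qquad \ddot x_2=-2\omega\dot x_1,\qquad \ddot x_3=-\omega^2x_3 .
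$$
Let $A$ be the exact transition matrix over a sampling period $t_s$, with $\omega t_s/\pi$ irrational. The inputs are velocity increments, so that $B(k)=\Gamma E(k)$, where $\Gamma=[0\ \ I]^\top$ and $E(k)\in\RR^{3\times3}$ describes the thrust misalignment. Unlike in the example of \cite{QGL}, the mean motion $\omega$ is known and the state is unconstrained. Here $V=\RR^6$ and $J\neq0$. Let $Z$ be the $3\times3$ matrix with zero diagonal and ones elsewhere.

\begin{proposition}\label{prop:hcw}
For this model the following hold.
\begin{itemize}
\item[(i)] Let $\cU=[-\bar u,\bar u]^3$ and $E(k)\in I\oplus\intsimple{\eta Z}$, which is the misalignment pattern of \cite{QGL}. The problem is globally feasible if and only if $\eta<1$.
\item[(ii)] In the same setting, let $\eta>2/3$. For every gain $K$ such that $A+\Gamma K$ is Schur, the initial MPC problem of \cite{QGL} is infeasible whenever $\dot x_3^2+\omega^2x_3^2$ is large enough.
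\item[(iii)] Let $\cU$ be the Euclidean ball of radius $\bar u$, and let $E(k)$ range over the convex hull of the rotations by at most $\vartheta<\pi/2$. Let $T_0$ be the minimum time for $E(k)=I$ and thrust bound $\bar u\cos\vartheta$. Then $T(x)/T_0(x)\to1$ as $\|x\|\to\infty$.
\end{itemize}
\end{proposition}
\emph{Proof.} See Appendix~\ref{app:hcw}.

For $2/3<\eta<1$, every state can thus be recovered, although no choice of gain makes the tube scheme globally feasible. Part (iii) applies to pointing errors of any realistic size. To leading order, they cost the cosine loss in thrust and nothing more.

\section{Conclusions}\label{sec:conclusions}
The classical characterization of controllability with bounded inputs has been extended to arbitrary compact, time-varying multiplicative uncertainty. The conditions keep their form, with the joint spectral radius in place of the spectral radius. The minimum time remains polynomial in the initial distance, but its degree can rise from $1$ to $2^{n-1}$. Three matters are not settled here: state constraints, the exact exponent when a nominal matrix with unimodular Jordan blocks is itself uncertain, and a formula for $\tau$ when $J\neq0$ and $\bar H$ is not convex.

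\appendix
\section{Appendix}

\subsection{Auxiliary lemmas}
\begin{lemma}\label{lem:stab}
Suppose that every state can be steered into a fixed bounded set, in finite worst-case time and with inputs in $\cU$. Then the system is robustly stabilizable.
\end{lemma}
\emph{Proof.} Let the set lie in the ball of radius $\varrho>0$, and let $\|x\|=4\varrho$. A policy that succeeds from $x$ brings all nearby states into the ball of radius $2\varrho$, within the same number of steps. Cover the sphere by finitely many such neighborhoods and rescale. This gives an $N$ such that the norm of any state $x$ can be halved within $N$ steps, with unconstrained inputs of norm at most $C\|x\|$. Restarting after each halving yields $\|x(k)\|+\|u(k)\|\leq C2^{-k/N}\|x(0)\|$. Define
\begin{equation}\label{eq:value}
\|x\|_\Omega=\inf_{\text{policies}}\ \sup_{\text{realizations}}\ \sum_{k\geq0}\big(\|x(k)\|+\|u(k)\|\big),\qquad x(0)=x,
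\end{equation}
with unconstrained inputs. By Remark~\ref{rem:info} this is a norm, and $\|x\|\leq\|x\|_\Omega\leq C\|x\|$. For $x\neq0$, let $\kappa(x)$ be the first input of a policy whose cost is below $\|x\|_\Omega+\|x\|/2$, and set $\kappa(0)=0$. The remainder of that policy is a policy for the next state. Hence,
$$
\|\kappa(x)\|+\|Ax+B\kappa(x)\|_\Omega\leq\|x\|_\Omega-\|x\|/2\qquad\text{for all }[A\ \ B]\in\cM,
$$
which gives both requirements of Definition~\ref{def:stab}.\qed

\begin{lemma}\label{lem:alg}
Let the system be robustly stabilizable. Run Algorithm~\ref{alg:control} with the form~\eqref{eq:flag} of the restriction of $\cA$ to $\cL$, starting from any $z(0)\in\cL$ with $\|x(0)-z(0)\|_\Omega\leq1$ and $\|z(0)\|\leq R$, where $R\geq1$. Then $u(k)\in\cU$ and $\|x(k)\|\leq CR^{2^{r-1}}$ for all $k$. Moreover, there is $k^*\leq CR^{2^{r-1}}$ such that $z(k)=0$ and $\|x(k)\|_\Omega\leq\lambda^{k-k^*}$ for $k\geq k^*$.
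\end{lemma}
\emph{Proof.} Let $e=x-z$, and let $w(k)$ be the vector removed from $z$ in line 8, or zero if that line is skipped. By line 4,
$$
e(k+1)=\tilde Ae(k)+\tilde B\kappa(e(k))+w(k),\qquad \|w(k)\|_\Omega\leq1-\lambda.
$$
By \eqref{eq:contract}, $\|e(k)\|_\Omega\leq1$ for all $k$, and so $u(k)\in\cU$.

Let $k_i$ be the first time at which $z_1=\cdots=z_i=0$, with $k_0=0$. By triangularity, these blocks remain zero afterwards. Let $m_i=\sup_k\|z_i(k)\|_i$. Neither $A_{ii}$ nor line 8 increases $\|z_i\|_i$, and a block $j<i$ acts on block $i$ only before time $k_j$. From time $k_{i-1}$ on, $\|z_i\|_i$ drops by at least $\gamma$ per step until it vanishes. Therefore,
$$
m_i\leq CR+C\sum_{j<i}k_jm_j,\qquad k_i\leq k_{i-1}+m_i/\gamma+1.
$$
By induction, $m_i$ and $k_i$ are at most $CR^{2^{i-1}}$. From $k^*=k_r$ on, one has $z=0$, $w=0$ and $x=e$, and \eqref{eq:contract} gives the decay.\qed

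\begin{lemma}\label{lem:escape}
There is $C$ such that $T(x)=\infty$ whenever $\operatorname{dist}(x,\cL)\geq C$.
\end{lemma}
\emph{Proof.} Work in $\RR^n/\cL$ with the norm $\operatorname{dist}(\cdot,\cL)$. The vectors whose images under all products are bounded form an invariant subspace, on which $\cA$ is product bounded. By Proposition~\ref{prop:jsr} and the maximality of $\cL$, this subspace is zero. Hence, every unit vector is mapped by some product to a vector of norm larger than $3$. By compactness, products of length at most some $L$ suffice.

Let the realization apply such a product to the current state, whose norm is $M$. The inputs contribute a bounded amount in $L$ steps, so for large $M$ the resulting state has norm at least $2M$. The trajectory cannot have visited $\cT$ in between, because the states reachable from $\cT$ within $L$ steps are bounded. Repeating the construction keeps the state out of $\cT$ forever.\qed

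\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The last assertion follows from Lemmas~\ref{lem:alg} and~\ref{lem:escape}. If (a) holds, Lemma~\ref{lem:stab} gives robust stabilizability and Lemma~\ref{lem:escape} gives $\cL=\RR^n$. This is (c). The implication from (b) to (a) is immediate.

Assume (c). Let $F(x)$ be the right-hand side of~\eqref{eq:value}, with the inputs now restricted to $\cU$. It is finite by Lemma~\ref{lem:alg} and convex by Remark~\ref{rem:info}, hence continuous. Also, $F(0)=0$ and $F(x)\geq\|x\|$. As in Lemma~\ref{lem:stab}, each $x\neq0$ admits $u\in\cU$ with
\begin{equation}\label{eq:clf}
\|u\|+\max_{[A\ B]\in\cM}F(Ax+Bu)<F(x)-\|x\|/2.
\end{equation}
For fixed $u$ this inequality defines an open set of states, and for fixed $x$ it defines a convex set of inputs. A smooth partition of unity on $\RR^n\setminus\{0\}$ therefore yields a smooth map $\phi$, with values in $\cU$, that satisfies~\eqref{eq:clf}. Since $\|\phi(x)\|\leq F(x)$, it extends continuously by $\phi(0)=0$.

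Along every closed-loop trajectory, $F$ is nonincreasing, which gives stability, and $\sum_k\|x(k)\|\leq2F(x(0))$. One of the first $N$ states thus has norm at most $2F(x(0))/N$. Consequently, $\|x(k)\|\leq\max\{F(y):\|y\|\leq2F(x(0))/N\}$ for all $k\geq N$. This bound tends to zero independently of the realization, which proves (b).\qed

\subsection{Proof of Theorem~\ref{thm:time}}\label{app:time}
If $\rho(\cA)<1$, apply $u=0$. If $\rho(\cA)>1$, use Lemma~\ref{lem:escape}. Let $\rho(\cA)=1$. The upper bound is Lemma~\ref{lem:alg} with $z(0)=x(0)$.

For the lower bound, we claim that there is $C_0$ such that, for every $N$, one can find $A(0),\ldots,A(N-1)\in\cA$ and vectors
$$
p_k=A(k)^\top p_{k+1},\qquad \|p_0\|=1,\qquad\|p_k\|\leq C_0\quad(0\leq k\leq N).
$$
Consider sequences $q_{j+1}=A_j^\top q_j$ with $\|q_0\|=1$ and $A_j\in\cA$. Suppose first that all products have norm at most $C_0$. Since $\rho(\cA)=1$, some sequence has $\|q_N\|\geq1$, and we set $L=N$. If instead the products are unbounded, some finite sequence reaches a norm larger than any attainable in $N$ steps. In this case let $L>N$ be the index of its largest term, and take $C_0=1$. In both cases $p_k=q_{L-k}/\|q_L\|$ proves the claim.

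Start from $x(0)=Rp_0$ and use these matrices. For any inputs,
$$
C_0\|x(k)\|\geq p_k^\top x(k)=R+\sum_{j<k}p_{j+1}^\top B(j)u(j)\geq R-Ck.
$$
With $N=\lfloor R/(2C)\rfloor$ and $R$ large, the state stays outside $\cT$ up to time $N$.\qed

\subsection{Proof of Theorem~\ref{thm:graph}}\label{app:graph}
\emph{Sufficiency in (i).} A matrix $\Ac+\Bc K$ that is Schur is a strict contraction in some norm. Hence, the system is robustly stabilizable for small $\eta$, and it remains to bound $\rho(\cA)$. With $y_\alpha=c_\alpha x$, the unforced trajectories satisfy
\begin{equation}\label{eq:duhamel}
x(k)=\Ac^kx(0)+\sum_{j<k}\sum_\alpha\Ac^{k-1-j}b_\alpha\,\delta_\alpha(j)\,y_\alpha(j),\qquad|\delta_\alpha(j)|\leq\eta\Delta_\alpha,
\end{equation}
where $\alpha$ ranges over the entry nodes. Set
$$
\Lambda_{\beta\alpha}(\mu)=\Delta_\alpha\sum_{k\geq0}\mu^{-k-1}|c_\beta\Ac^kb_\alpha|,\qquad Y_\beta=\sum_{k\leq N}\mu^{-k}|y_\beta(k)|.
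$$
Then \eqref{eq:duhamel} gives
\begin{equation}\label{eq:smallgain}
Y_\beta\leq\sum_{k\geq0}\mu^{-k}|c_\beta\Ac^kx(0)|+\eta\sum_\alpha\Lambda_{\beta\alpha}(\mu)Y_\alpha .
\end{equation}
Let $\Lambda^\circ$ be $\Lambda(1)$ with the entries of the critical arcs replaced by zero. This matrix is finite. The spectral radius of a matrix depends only on the entries that lie on cycles, so $\rho(\Lambda(\mu))\leq\rho(\Lambda^\circ)$ for all $\mu>1$. Take $\eta\rho(\Lambda^\circ)<1$. Then \eqref{eq:smallgain} bounds $Y$ by a multiple of $\|x(0)\|$, uniformly in $N$ and in the realization. By \eqref{eq:duhamel}, the same holds for $\mu^{-k}\|x(k)\|$. Thus $\rho(\cA)\leq\mu$ for every $\mu>1$, and Theorem~\ref{thm:main} applies.

\emph{Necessity in (i).} By Theorem~\ref{thm:main}, $(\Ac,\Bc)$ is stabilizable and $\rho(\Ac)\leq\rho(\cA)\leq1$. Put $\cA$ in block triangular form with irreducible diagonal blocks. We claim that on each diagonal block either $\Ac$ is Schur, or all members of $\cA$ coincide with $\Ac$.

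Restrict attention to one block. By Proposition~\ref{prop:jsr}, it has a norm in which all members are nonexpansive. Suppose that the spectral projection $S$ of $\Ac$ for its unimodular eigenvalues is nonzero. Both $S$ and the inverse of $\Ac$ on the range of $S$ are limits of powers of $\Ac$. Hence, $S$ is nonexpansive and $\Ac$ is an isometry of its range.

Let $x$ be an extreme point of the unit ball of that range, and consider a product $\Pi=(\Ac+N_k)\cdots(\Ac+N_1)$ of members of $\cA$. Changing the signs of the $N_i$ gives $2^k$ admissible products $\Pi_\epsilon$ with mean $\Ac^k$. The vectors $S\Pi_\epsilon x$ lie in the ball, and their mean is the extreme point $\Ac^kx$. They must therefore all equal it. Since the extreme points span the range, $S\Pi S=\Ac^kS$ for every product of length $k$. It follows that
$$
S\Pi'(A-\Ac)\Pi S=0\qquad\text{for all }A\in\cA\text{ and all products }\Pi,\Pi'.
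$$
By irreducibility, the ranges of the matrices $\Pi S$ span the block, and the kernels of the matrices $S\Pi'$ have zero intersection. So $A=\Ac$ on the block, as claimed.

Now take a cycle $\alpha_1\to\cdots\to\alpha_q\to\alpha_{q+1}=\alpha_1$, and put $E_j=b_{\alpha_j}c_{\alpha_j}$. Then
$$
\prod_{j=1}^qc_{\alpha_{j+1}}G(\zeta_j)b_{\alpha_j}=\operatorname{tr}\big[G(\zeta_q)E_q\cdots G(\zeta_1)E_1\big].
$$
Each $E_j$ is a multiple of some $A-\Ac$. It is therefore block triangular, and only the diagonal blocks on which $\Ac$ is Schur contribute to the trace. Fix all the variables but one, outside the closed unit disc, at points where their factors are nonzero. The identity shows that the remaining factor has no pole on the unit circle. Thus no arc of the cycle is critical.

\emph{Upper bound in (ii).} By Theorem~\ref{thm:time}, it suffices to show that $r\leq\ell$ when $\eta\rho(\Lambda^\circ)<1$. Let $h(\alpha)$ be the largest number of critical arcs on a walk from $\alpha$ to the sink, with $h=0$ at the sink. Let $X_i$ be the subspace of the vectors $x$ such that, for every node $\beta$ other than the source,
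$$
c_\beta G(\zeta)x\equiv0\ \text{ if }h(\beta)>i,\qquad c_\beta G(\zeta)x\text{ has no pole on the unit circle if }h(\beta)=i.
$$
These subspaces are nested and invariant under $\Ac$. By the definition of $h$, one has $b_\alpha\in X_{h(\alpha)}$ and $X_\ell=\RR^n$. If $x\in X_i$, then for each entry node either $c_\alpha x=0$ or $b_\alpha\in X_i$. Hence, $X_i$ is invariant under $\cA$.

Let $x(0)\in X_i$. The signals $y_\alpha$ with $h(\alpha)>i$ vanish. No arc leads from a node with $h<i$ to a node with $h=i$, and no arc between two nodes with $h=i$ is critical. Thus \eqref{eq:smallgain}, restricted to the entry nodes with $h=i$, holds with $\mu=1$, with a finite first term and with a principal submatrix of $\Lambda^\circ$. So $\sum_k|y_\alpha(k)|\leq C\|x(0)\|$ for these nodes. Since $\Ac$ has bounded powers, \eqref{eq:duhamel} shows that $\cA$ is product bounded on $X_i/X_{i-1}$ for $i\geq1$.

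On $X_0$ the matrix $\Ac$ is Schur, so \eqref{eq:duhamel} gives $\sum_k\|x(k)\|\leq C\|x(0)\|$. One of the first $N$ states then has norm at most $C\|x(0)\|/N$, whence $\|x(N)\|\leq C^2\|x(0)\|/N$. The products therefore decay exponentially on $X_0$, and so they are bounded on all of $X_1$. The chain $X_1\subseteq\cdots\subseteq X_\ell$ gives $r\leq\ell$.

\emph{Lower bound in (ii).} Define the seminorms $\sigma_\beta(x)=\limsup_{t\to\infty}\|c_\beta\Ac^tx\|$. They are invariant under $\Ac$ and bounded on $\cT$. For an entry node $\alpha$, one has $\sigma_\beta(b_\alpha)>0$ exactly when there is a critical arc $\alpha\to\beta$. Take a walk with $\ell$ critical arcs, and let $\beta_1,\ldots,\beta_\ell$ be their end nodes. Choose $x(0)$ of norm $R$ with $\sigma_{\beta_1}(x(0))\geq cR$. We prove the following claim.

\emph{If $i<\ell$ and $\sigma_{\beta_i}(x(0))\geq M$, with $M$ large, then against any controller some realization leads to a state with $\sigma_{\beta_{i+1}}\geq cM^2$, while keeping $\sigma_{\beta_i}\geq M/2$.}

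Applying the claim $\ell-1$ times gives $\sigma_{\beta_\ell}\geq cR^{2^{\ell-1}}$, without a visit to $\cT$. From then on, let the realization be nominal. Then $\sigma_{\beta_\ell}$ decreases by at most $C$ per step, and the lower bound follows.

To prove the claim, let $\beta_i=\alpha_1\to\cdots\to\alpha_q\to\beta_{i+1}$ be the relevant part of the walk. Only the entries $\alpha_1,\ldots,\alpha_q$ will be perturbed. An arc from any of them to $\alpha_1$ lies on a cycle, so $\sigma_{\alpha_1}(b_{\alpha_j})=0$. Hence, $\sigma_{\alpha_1}(x(k))$ changes by at most $C$ per step.

The last arc has a pole $\mu$ with $|\mu|=1$, whose residue is $c_{\beta_{i+1}}S_\mu b_{\alpha_q}$, where $S_\mu=\lim_N N^{-1}\sum_{k<N}\mu^{-k}\Ac^k$. Some row $p^\top$ of $c_{\beta_{i+1}}S_\mu$ therefore satisfies
$$
p^\top\Ac=\mu p^\top,\qquad p^\top b_{\alpha_q}\neq0,\qquad|p^\top x|\leq\sigma_{\beta_{i+1}}(x).
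$$
For $j<q$, choose $t_j\geq0$ with $c_{\alpha_{j+1}}\Ac^{t_j}b_{\alpha_j}\neq0$, and let $L=q+\sum_jt_j$. Define
$$
f(k)=\operatorname{Re}\big(\mu^{-k}p^\top x(k)\big),\qquad
a_k(t)=c_{\alpha_1}\Ac^tx(k)\,\operatorname{Re}\big(\mu^{-k-t-L}p^\top b_{\alpha_q}\big).
$$
After multiplying $p$ by one of $\pm1,\pm\mathrm{i}$, we have $f(0)\geq0$ and $\limsup_t|a_0(t)|\geq cM$. Like $\sigma_{\alpha_1}(x(k))$, the quantity $\limsup_t|a_k(t)|$ changes by at most $C$ per step. Both therefore keep at least half of their initial values for $cM$ steps. All the sequences $a_k(\cdot)$ lie in one finite-dimensional space of bounded sequences. On this space $\sup_t|a(t)|\leq C\max_{t<L_0}|a(t)|$ for some $L_0$. So, at each of these steps $k$, there is $t<L_0$ with $|a_k(t)|\geq cM$.

A \emph{round} starting at time $k$ proceeds as follows. Use $\Ac$ for $t$ steps, and perturb the entry $\alpha_1$ by $\epsilon_1\eta\Delta_{\alpha_1}$ for one step. Then use $\Ac$ for $t_1$ steps, perturb $\alpha_2$ by $\epsilon_2\eta\Delta_{\alpha_2}$ for one step, and continue in this way up to $\alpha_q$. Here $\epsilon\in\{-1,1\}^q$. The round lasts $t+L$ steps, and
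$$
f(k+t+L)=F(\epsilon)+O(1),
$$
where the last term is the contribution of the inputs and $F$ is multiaffine. The mean of $F$ is $f(k)$. Its coefficient of $\epsilon_1\cdots\epsilon_q$ is $g\,a_k(t)$, with a fixed $g\neq0$. Since $\max F-F$ is nonnegative, its mean dominates the modulus of each of its coefficients. Thus $\max F\geq f(k)+|g\,a_k(t)|$. With the maximizing signs, each round increases $f$ by at least $cM-C$. The number of available rounds is proportional to $M$, so at the end $\sigma_{\beta_{i+1}}\geq f\geq cM^2$.\qed

\subsection{Proof of Theorem~\ref{thm:hautus}}\label{app:hautus}
The function $H$ is nonnegative, Lipschitz and positively homogeneous. Since $\cU$ is a neighborhood of the origin, $H(p)=0$ exactly when $p^\top B=0$ for some $B\in\cB$. On $\cE$, the closure of the nonnegative powers of $A^\top$ is a compact group, in which these powers, and also their inverses, are equidistributed. Thus $\bar H(p)$ is the Haar average of $H$ over the orbit of $p$. By equicontinuity, the limit in~\eqref{eq:Hbar} is uniform on bounded sets. Condition~\eqref{eq:hautus} holds for some $k$ exactly when $\bar H(p)>0$.

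\emph{Necessity.} Clearly, (a) implies (b). Assume (b). If $p^\top A=\mu p^\top$ with $|\mu|>1$, then $|p^\top x(k+1)|\geq|\mu||p^\top x(k)|-C$, and states with large $|p^\top x|$ never reach $\cT$. Hence, $\rho(A)\leq1$. Suppose that $\bar H(p)=0$ for a nonzero $p\in\cE$. Then $H$ vanishes on the bounded sequence $p_k=(A^\top|_\cE)^{-k}p$, so there is a realization with $p_{k+1}^\top B(k)=0$ for all $k$. Under it, $p_k^\top x(k)$ is constant for all inputs. This contradicts (b) when $p^\top x(0)$ is large, and (c) follows.

Now assume (c). If $\rho(A)<1$, Theorem~\ref{thm:time} applies with $\kappa=0$. So let $\rho(A)=1$.

\emph{Rescaled dynamics.} For a large scale $s$, put $y(k)=D_s^{-1}A^{-k}Px(k)$, where the inverse is taken on $V$. Since $D_s^{-1}JD_s=J/s$,
\begin{equation}\label{eq:frame}
D_s^{-1}Px(k)=Q^ke^{kJ/s}y(k).
\end{equation}
Fix $t^*>0$. For $p\in V$ and $k\leq t^*s$, one has $p^\top(y(k+1)-y(k))=p_k^\top B(k)u(k)$, where
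$$
p_k=D_s^{-1}Q^{k+1}e^{-(k+1)J^\top/s}p=s^{-1}Q^{k+1}P_1e^{-(k+1)J^\top/s}p+O(s^{-2}\|p\|).
$$
Associate with an interval $I=[t_1,t_2]\subseteq[0,t^*]$ the steps $\lfloor t_1s\rfloor\leq k<\lfloor t_2s\rfloor$. Split them into runs of $\lfloor\sqrt s\rfloor$ steps, and freeze the matrix exponential on each run. The uniform convergence in~\eqref{eq:Hbar} turns the sum of $H(p_k)$ into a Riemann sum, and so
\begin{equation}\label{eq:sum}
\sum_kH(p_k)\to\Phi_I(p)\quad\text{as }s\to\infty,\text{ uniformly for bounded }p.
\end{equation}

Divide $[0,t^*]$ into intervals $I_i=[ih,(i+1)h]$, with $h\leq1$, and let $y_i=y(\lfloor ihs\rfloor)$. Below, $o(1)$ refers to large scales with $t^*$ and $h$ fixed. It is uniform over inputs, realizations and vectors in bounded sets. There is $C_1$, independent of $h$, such that $y$ moves by at most $C_1h+o(1)$ during each interval. Choosing at every step a saddle point of~\eqref{eq:H} for $p_k$, and using \eqref{eq:sum}, gives two facts for each $p$:
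\begin{itemize}
\item[(I)] Some input sequence ensures $p^\top(y_{i+1}-y_i)\leq-\Phi_{I_i}(p)+o(1)$ for all realizations.
\item[(II)] Some realization ensures $p^\top(y_{i+1}-y_i)\geq-\Phi_{I_i}(p)-o(1)$ for all input sequences.
\end{itemize}

\emph{Tracking.} Call $\xi_0,\xi_1,\ldots\in V$ a \emph{guide} if $\xi_i$ is available to the controller at the start of $I_i$ and, with $p=y_i-\xi_i$,
\begin{equation}\label{eq:guide}
\|\xi_{i+1}-\xi_i\|\leq C_1h+o(1),\qquad p^\top(\xi_{i+1}-\xi_i)\geq-\Phi_{I_i}(p)-o(1).
\end{equation}
Let the controller apply (I) on $I_i$ with this $p$. Expanding the square gives $\|y_{i+1}-\xi_{i+1}\|^2\leq\|y_i-\xi_i\|^2+4C_1^2h^2+o(1)$. Hence,
\begin{equation}\label{eq:track}
\|y_i-\xi_i\|\leq\|y_0-\xi_0\|+2C_1\sqrt{t^*h}+o(1).
\end{equation}

\emph{Sufficiency.} By (c), $\cW$ is a compact convex neighborhood of the origin in $V_1$. Since $JV_j=V_{j+1}$, system~\eqref{eq:averaged} is controllable. Together with $\tau_+(D_sx)=s\tau_+(x)$, this shows that $\tau_+$ is bounded on bounded sets. Let $w(\cdot)$ steer $y_0$ to the origin in~\eqref{eq:averaged} in time $\tau_+(y_0)$, and let it vanish afterwards. By the definition of $\cW$, the sequence
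\begin{equation}\label{eq:guide1}
\xi_i=y_0-\int_0^{ih}e^{-tJ}w(t)\,dt
\end{equation}
is a guide, after enlarging $C_1$ if necessary. It is zero for $ih\geq\tau_+(y_0)$.

Set $|x|_*=\max_{j\geq1}\|P_jx\|^{1/j}$, and let $t^*$ bound $\tau_+$ on $\{y\in V:|y|_*=1\}$. Given $x$, take $s=|x|_*$ and track \eqref{eq:guide1}. By \eqref{eq:frame} and \eqref{eq:track}, if $h$ is small and $s$ exceeds some $s_0$, then $|x|_*$ is at least halved after $\lfloor t^*s\rfloor$ steps. Repeating this brings $|x|_*$ to at most $s_0$ within $2t^*s$ steps. Meanwhile, $\|P_0x(k)\|\leq C\|P_0x(0)\|+C$.

From a state of norm at most $R$, first apply $u=0$ for $O(\log R)$ steps, until $\|P_0x\|\leq1$. At that time $\|P_jx\|=O(R\log^{j-1}R)$ for $j\geq1$, so $|x|_*=O(R)$. The procedure above then reaches a fixed bounded set in $O(R)$ steps. Lemma~\ref{lem:stab} and Theorem~\ref{thm:main} give (a). By Theorem~\ref{thm:time}, $T$ is bounded on bounded sets, and so $\bar T(R)=O(R)$. The same argument, without the initial wait, gives
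\begin{equation}\label{eq:finish}
T(x)\leq C(1+|x|_*)\qquad\text{for all states }x\text{ reachable from }V,
\end{equation}
because $P_0x$ is bounded on such states.\qed

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}
\emph{Existence of the limit.} Let $\tau_s(y)=T(D_sy)/s$, with $y$ in a bounded subset of $V$. By~\eqref{eq:finish}, we can fix $t^*$ so that $\tau_s+1\leq t^*$ and $\tau_++1\leq t^*$ on this set for all large $s$. Take two points $y,y'$ and two large scales $s,s'$.

The controller of the system started at $D_sy$ simulates a copy started at $D_{s'}y'$. The copy is driven by a minimum-time controller, and by the zero input after it has reached $\cT$. Let $\xi_i$ be the rescaled state of the copy, at scale $s'$, at the start of $I_i$. On $I_i$, give the copy the realization in (II) for $p=y_i-\xi_i$. Then \eqref{eq:guide} holds, so the true system can track the copy.

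The copy reaches $\cT$ within $s'\tau_{s'}(y')$ steps, and at that step its rescaled state is $O(1/s')$. Hence, there is an index $i$, known to the controller by the start of $I_i$, with $ih\leq\tau_{s'}(y')+h$ and $\|\xi_i\|\leq C_1h+o(1)$. By \eqref{eq:track} and \eqref{eq:frame}, the true state at that time satisfies
$$
|x|_*\leq Cs\big(\|y-y'\|+\sqrt h+o(1)\big)^{1/d}.
$$
Finishing by means of~\eqref{eq:finish} gives
$$
\tau_s(y)\leq\tau_{s'}(y')+h+C\big(\|y-y'\|+\sqrt h\big)^{1/d}+o(1),
$$
with $C$ independent of $h$. The roles of the two systems can be exchanged, and $h$ can be made arbitrarily small. Thus $\tau_s$ converges, uniformly on bounded sets, to a continuous function $\tau$. The identity $\tau_s(D_ay)=a\,\tau_{as}(y)$ gives its homogeneity. Tracking the guide~\eqref{eq:guide1} instead, and finishing in the same way, gives $\tau\leq\tau_+$.

\emph{Lower bound.} Let $0<t<\tau_-(y)$, and choose $p$ with $p^\top y>\Phi_{[0,t]}(p)$. At every step let $B(k)$ be a minimizer in~\eqref{eq:H} for $p_k$. This realization does not depend on the inputs. Since $H\geq0$, \eqref{eq:sum} gives, for all inputs and all $k\leq ts$,
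$$
p^\top y(k)\geq p^\top y-\Phi_{[0,t]}(p)-o(1).
$$
The right-hand side is bounded away from zero, whereas $x(k)\in\cT$ would imply $y(k)=O(1/s)$. This proves the last assertion of the theorem, and hence $\tau\geq\tau_-$. Taking $p=y$ shows that $\tau_-(y)>0$ for $y\neq0$. Writing $x=D_sy$ with $|y|_*=1$, uniform convergence now yields $T(x)/\tau(x)\to1$.

\emph{Cases of equality.} If $\bar H$ is convex, it is the support function of $\cW$. Then $\Phi_{[0,t]}$ is the support function of the compact convex set of states that \eqref{eq:averaged} steers to zero in time $t$, and so $\tau_-=\tau_+$. If $J=0$, then $\Phi_{[0,t]}=t\bar H$. Both $\tau_-(x)$ and $\tau_+(x)$ then equal $\min\{t\geq0:x\in t\cW\}$, which is~\eqref{eq:wulff}.\qed

\subsection{Proof of Proposition~\ref{prop:hcw}}\label{app:hcw}
The left eigenspaces of $A$ are spanned by the functionals
$$
\dot x_2+2\omega x_1,\qquad \dot x_1\pm\mathrm{i}(2\dot x_2+3\omega x_1),\qquad \dot x_3\pm\mathrm{i}\omega x_3,
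$$
whose eigenvalues are unimodular. Hence, as $p$ ranges over $\cE$, the sequence $q=\Gamma^\top(A^\top)^kp$ ranges over the curves
\begin{equation}\label{eq:primer}
q=\big(a\cos(\theta+\varphi),\ \ a_0+2a\sin(\theta+\varphi),\ \ b\cos(\theta+\psi)\big)^\top,\qquad\theta=k\omega t_s.
\end{equation}
The curve vanishes identically only for $p=0$, and the angles $\theta$ are dense modulo $2\pi$.

\emph{Part (i).} One has $q^\top E=0$ for some admissible $E$ exactly when $|q|\leq\eta Z|q|$. By Theorem~\ref{thm:hautus}, feasibility fails exactly when a nonzero curve~\eqref{eq:primer} satisfies this inequality for all $\theta$. Let $\eta<1$. The inequality then forces $q=0$ as soon as one component of $q$ vanishes. At $\theta+\varphi=\pm\pi/2$ this gives $a_0\pm2a=0$. So $q_1\equiv0$, and therefore $q\equiv0$. For $\eta\geq1$, the curve with $a=1$, $a_0=0$ and $q_3=q_1+q_2$ satisfies the inequality.

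\emph{Part (ii).} Let $A_K=A+\Gamma K$ and $\Delta_B=\eta\Gamma Z$. The initial problem of \cite{QGL} asks for nominal inputs $v(0),\ldots,v(N-1)$ that steer $x(0)$ to the origin and satisfy
$$
g(j)=|v(j)|+|K|\beta(j)\leq\bar u\,(1,1,1)^\top,\qquad \beta(j)=\sum_{i<j}R_{j-1-i}|v(i)|,\qquad j<N.
$$
Here $\beta(j)$ is the radius of the error box. By \cite[Lemma~1]{QGL}, $R_j=|A_K^j|\Delta_B+\sum_{i=1}^j|A_K^{j-i}|\Delta_B|K|R_{i-1}$. Substitution gives
$$
g(j)=|v(j)|+\eta\sum_{i<j}M_{j-1-i}Z\,g(i),\qquad M_j=|K||A_K^j|\Gamma.
$$
If $p^\top A=\mu p^\top$ and $q=\Gamma^\top p$, then $q^\top=-q^\top K(\mu I-A_K)^{-1}\Gamma$. Since $|\mu|=1$, this implies $|q|^\top\leq|q|^\top\sum_jM_j$. The eigenvectors above give $|q|^\top=(1,2,0)$ and $|q|^\top=(0,0,1)$. Thus $\nu^\top=(1,2,2)$ satisfies $\nu^\top\sum_jM_j\geq\nu^\top$. Also, $\nu^\top Z=(4,3,3)\geq\frac32\nu^\top$. As $\eta>2/3$, there are $L$ and $\chi>1$ such that $\eta\nu^\top\sum_{j<L}M_jZ\geq\chi\nu^\top$.

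The partial sums $\Sigma(j)=\sum_{i\leq j}\nu^\top g(i)$ therefore satisfy
$$
\chi\,\Sigma(j)\leq\Sigma(j+L)\leq\Sigma(j)+5L\bar u\qquad\text{for }j+L<N.
$$
So $\Sigma(N-1)$, and with it $\sum_j\|v(j)\|$, is bounded independently of $N$. The terminal constraint gives $|p^\top x(0)|\leq\sum_j|q^\top v(j)|$. For $p^\top x=\dot x_3+\mathrm{i}\omega x_3$, this bounds $\dot x_3^2+\omega^2x_3^2$ on the feasible set.

\emph{Part (iii).} Let $q=\Gamma^\top p\neq0$. The input $-\bar uq/\|q\|$ guarantees the value $\bar u\|q\|\cos\vartheta$ in~\eqref{eq:H}. No input guarantees more, since any input can be rotated to form an angle of at least $\vartheta$ with $-q$. Hence, $H(p)=\bar u\cos\vartheta\,\|\Gamma^\top p\|$. This function is convex and equals the function $H$ of the known system with thrust bound $\bar u\cos\vartheta$. By~\eqref{eq:primer}, $\bar H>0$ on $\cE\setminus\{0\}$. Theorem~\ref{thm:limit} then gives the same $\tau=\tau_+$ for both systems.\qed

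\end{document}
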